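\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{remark}{\par\smallskip\noindent\textbf{Remark:}}{\par\smallskip}

\title{The Feedback Cost of a Secret Key in\\ Non-coherent Linear Networks over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob want to agree on a secret key over a network that performs random linear network coding over $\F$. In each time-slot Alice injects $n_\A$ packets of length $\ell$. Bob receives $n_\B\le n_\A$ uniformly random combinations of them, and a passive eavesdropper, Eve, independently receives $n_\E<n_\A$. Alice may talk freely on a public channel, but Bob may feed back only $\rho$ field symbols per slot.

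For $\ell\ge n_\A+2$ and $q\to\infty$, we show that the key capacity, as a function of $\rho$, is the nondecreasing concave envelope of the points $\big(j(j+n_\E-n_\B)^+,\,j(\ell-n_\E-j)\big)$, where $j=0,\dots,\min[n_\B,n_\A-n_\E]$. The one exception is $n_\B=n_\E$ with $0<\rho<1$, where our bounds differ by at most half a symbol per slot. If the feedback is hidden from Eve, the capacity is the same envelope plus $\rho$, and the exception disappears. The converses cover all interactive, adaptive and nonlinear protocols.
\end{abstract}

\section{Introduction}

In the secure network coding problem of Cai and Yeung \cite{CY}, the secrecy rate is the number of packets that reach the receiver minus the number that reach the eavesdropper. Silva and Kschischang \cite{SK} attained this rate with an outer code that does not depend on the network code. Jafari Siavoshani and Fragouli \cite{JF} showed that public feedback can do much better in a non-coherent network. For two terminals, large fields and long enough packets, they found the key capacity to be $(n_\B-n_\E)^+(\ell-n_\B)$ symbols per slot without feedback. With unlimited feedback it is $(n-n_\E)(\ell-n)$, where $n=\min[n_\A,n_\B+n_\E]$. In their scheme Bob publishes his whole transfer matrix in every slot.

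In this paper we ask how much of that feedback is needed, and how much key a given amount of it buys. A short description of a coding vector unlocks a whole packet, so one symbol of feedback can be worth about $\ell$ symbols of key. The difficulty lies in the converse. Bob may describe his packets through an arbitrary function, and Alice may adapt to it and code across packets and slots.

Key agreement by public discussion goes back to \cite{Ma,AC}. For the source model with one-way discussion of limited rate, the capacity is given in \cite{CN} as an optimization over auxiliary variables. Secure feedback of limited rate was studied in \cite{AFJK}, and more general dependence balance bounds appear in \cite{GK}. The bound of \cite{AFJK} is tight for physically degraded channels. For our channel, the corresponding bound on the key rate is the unlimited-feedback capacity plus the feedback rate. For erasure and layered deterministic channels, capacities are known when the channel state is fed back in full \cite{CPFD,JMFD}. To our knowledge, the tradeoff between the two extremes of \cite{JF} has not been studied.

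We determine this tradeoff for two terminals, $\ell\ge n_\A+2$ and $q\to\infty$. A key of $j$ packets per slot costs $j(j+n_\E-n_\B)^+$ symbols of feedback, and time-sharing between these points is optimal. In particular, when Bob and Eve are equally strong, the number of key packets grows as the square root of the feedback rate until it saturates. We fall short only when $n_\B=n_\E$ and the feedback rate is strictly between zero and one symbol, where a gap of at most half a symbol remains. For private feedback there is no gap.

The converse compares Bob with an auxiliary receiver, in the spirit of \cite{GA}. Here that receiver is chosen anew in each slot, according to what the whole transcript reveals about Bob's matrix. The main new step is Lemma~\ref{lem:rect}, which produces the quadratic cost. We account for the non-causal choice by comparison with a conditionally independent law, an idea taken from \cite{TW}. We then need to bound a difference of entropies between two receivers. For Gaussian channels, such bounds were introduced in \cite{DJ} and applied to secrecy in \cite{MXU}. We derive ours from the Nikodym maximal inequality of Ellenberg, Oberlin and Tao \cite{EOT}. The connection between Kakeya-type estimates and entropy is known; see \cite{DW,GR}.

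Section~\ref{sec:setup} gives the tools and the model. The upper bound is proved in \S\ref{sec:upper}. The scheme, the capacity theorem and two special cases are in \S\ref{sec:ach}.

\section{Notation and Setup}\label{sec:setup}
\subsection{Notation}
We abbreviate $b=n_\B$, $e=n_\E$ and $x^+=\max[x,0]$. Logarithms are to base $q$ unless marked otherwise, so all rates are in field symbols. Random variables take finitely many values.

The parameters $n_\A,b,e,\ell$ are fixed, and they bound the dimensions of all matrices below. Constants in $O(\cdot)$ depend only on them. We also fix $\epsilon\in(0,1/3)$. A term $o(1)$ vanishes as $q\to\infty$, \emph{uniformly over all distributions and protocols}. For instance, a variable with $O(1)$ values has entropy $o(1)$.

For real random variables, $A\lesssim B$ means $\Ex(A-B)^+=o(1)$. This implies $\Ex A\le\Ex B+o(1)$, and $\Pr[A>B+\delta]=o(1)$ for each fixed $\delta>0$. We say that $A\lesssim B$ \emph{on an event} if it holds after both sides are multiplied by the indicator of that event.

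\subsection{Preliminaries}

\begin{definition}
Let $G$ take values in a finite set $\mathcal G$. Its \emph{deficiency} given $\Omega$ is the random variable
\[
\iota(G|\Omega)\triangleq\log\big(|\mathcal G|\,P(G|\Omega)\big).
\]
\end{definition}

The mean deficiency is $\log|\mathcal G|-H(G|\Omega)$. The chain rule $\iota(G,G'|\Omega)=\iota(G|\Omega)+\iota(G'|G,\Omega)$ holds pointwise.

\begin{lemma}\label{lem:basic}
(a) $0\lesssim\iota(G|\Omega)\lesssim\iota(G|\Omega,\Omega')$.

(b) If $H(\Omega')=o(1)$, then $\iota(G|\Omega,\Omega')\lesssim\iota(G|\Omega)$.

(c) If every fiber of $\phi:\mathcal G\to\mathcal G'$ has at most $4|\mathcal G|/|\mathcal G'|$ elements, then $\iota(\phi(G)|\Omega)\lesssim\iota(G|\Omega)$.
\end{lemma}

\begin{proof}
For each claim $A\lesssim B$ in (a) and (c), direct summation gives $\Ex q^{A-B}\le4$. By Jensen's inequality, $\Ex(A-B)^+\le\Ex\log(1+q^{A-B})\le\log5$. In (b) the difference is at most $-\log P(\Omega'|\Omega)$, which is nonnegative and has mean at most $H(\Omega')$.
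\end{proof}

We use the following result \cite[Theorem~4.6]{EOT}. For $h:\F^d\to[0,\infty)$, let $h^*(z)$ be the largest average of $h$ over an affine line through $z$. Then
\begin{equation}\label{eq:eot}
\sum_z h^*(z)^d\le c_d\sum_y h(y)^d,
\end{equation}
where $c_d$ depends only on $d$.

\begin{lemma}\label{lem:line}
Let $P$ and $P'$ be random points on a random affine line $\Lambda\subseteq\F^d$, and let $\Gamma$ be any random variable. Then
\[
H(P'|\Gamma)\le H(P|\Gamma)+d\big(1-H(P|\Lambda,\Gamma)\big)+o(1).
\]
\end{lemma}

\begin{proof}
It suffices to treat constant $\Gamma$. Let $p$ be the law of $P$, and take $h=p^{1/d}$. Gibbs' inequality and \eqref{eq:eot} give
\[
H(P')\le-d\,\Ex\log h^*(P')+\log c_d .
\]
Since $P'\in\Lambda$, a second use of Gibbs' inequality, for the law of $P$ given $\Lambda$, gives
\begin{align*}
1+\Ex\log h^*(P')&\ge\Ex\log\sum_{y\in\Lambda}h(y)\\
&\ge H(P|\Lambda)-H(P)/d .
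\end{align*}
Combining the two proves the lemma.
\end{proof}

The next lemma says that, in random bases, a single entry of a matrix carries as much of the deficiency as it can hold.

\begin{lemma}\label{lem:corner}
Let $G$ be a random $u\times v$ matrix. Let $R$ and $C$ be uniform invertible matrices, independent of each other and of $(G,\Omega)$. Let $G^\circ$ be $RGC$ with its top left entry deleted. Then
\[
\iota(G^\circ|\Omega,R,C)\lesssim\big(\iota(G|\Omega)-1\big)^+ .
\]
\end{lemma}

\begin{proof}
Call the two deficiencies $\iota^\circ$ and $\iota$. We have $\iota^\circ\ge\iota-1$ and $\iota^\circ\gtrsim0$, so $\iota^\circ\gtrsim(\iota-1)^+$. It is therefore enough to show $\Ex\iota^\circ\le\Ex(\iota-1)^++o(1)$.

The variable $S=\lceil\iota^+\log_2q\rceil$ takes $O(\log_2q)$ values, so $H(S)=o(1)$. Condition on $(\Omega,S)$. The conditional law $p$ of $G$ satisfies $q^{uv}p\le\beta\triangleq2^S/P(S|\Omega)$.

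Given $(R,C)$, the variable $G^\circ$ specifies $G$ modulo the multiples of $xy^T$. Here $x$ is the first column of $R^{-1}$ and $y^T$ is the first row of $C^{-1}$. These are independent uniform nonzero vectors, so $\Pr[x^T\xi y=0]\le2/q$ for every nonzero matrix $\xi$. Let $\hat p$ be the additive Fourier transform of $p$, with $\hat p(0)=1$. By Parseval's identity, the conditional mean of $q^{\iota(G^\circ|\Omega,S,R,C)}$ equals
\[
\sum_\xi|\hat p(\xi)|^2\Pr[x^T\xi y=0]\le1+\frac{2\beta}{q}.
\]
Conditioning on $S$ cannot lower the mean deficiency. Hence Jensen's inequality gives $\Ex\iota^\circ\le\Ex(\log\beta-1)^++\log3$. Finally, $\log\beta\le\iota^++\log2-\log P(S|\Omega)$, and the last two terms are nonnegative with mean $o(1)$.
\end{proof}

\subsection{Problem Statement}
We use the channel of \cite{JF} with two trusted terminals, and assume throughout that
\begin{equation}\label{eq:assume}
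1\le b\le n_\A,\qquad 1\le e<n_\A,\qquad \ell\ge n_\A+2 .
\end{equation}
In slot $t=1,\dots,N$, Alice sends $X_\A[t]\in\F^{n_\A\times\ell}$. Bob and Eve receive
\[
X_\B[t]=F_\B[t]X_\A[t],\qquad X_\E[t]=F_\E[t]X_\A[t].
\]
The matrices $F_\B[t]\in\F^{b\times n_\A}$ and $F_\E[t]\in\F^{e\times n_\A}$ are uniform and mutually independent, and nobody is given them.

Alice and Bob have independent private randomness $W_\A$ and $W_\B$. Before and after each slot they take turns on a public channel, for any finite number of rounds. Each message and each channel input is an arbitrary function of everything its sender has seen. The transcript $T$ consists of Alice's messages $T_\A$ and Bob's messages $T_\B$. Note that $T$ is a function of $(W_\A,T_\B)$. At the end, Alice and Bob compute keys $K$ and $K'$ in a set $\mathcal K$.

\begin{definition}
A key rate $r$ is achievable with feedback rate $\rho$ if there are protocols with $H(T_\B)\le N\rho$ such that, as $N\to\infty$,
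\begin{gather*}
\tfrac1N\log|\mathcal K|\to r,\qquad \Pr[K\ne K']\to0,\\
\log|\mathcal K|-H(K|T,X_\E^N)\to0 .
\end{gather*}
The supremum of such rates is $C_s(\rho)$.
\end{definition}

For integers $0\le j\le\min[b,n_\A-e]$, put
\[
\rho_j\triangleq j(j+e-b)^+,\qquad \kappa_j\triangleq j(\ell-e-j).
\]
The nondecreasing concave envelope of these points is
\begin{equation}\label{eq:kappa}
\kappa(\rho)\triangleq\max\Big\{\sum_jp_j\kappa_j:\ \sum_jp_j\rho_j\le\rho\Big\},
\end{equation}
where $(p_j)$ ranges over probability vectors. Define also
\[
\bar\kappa(\rho)\triangleq
\begin{cases}
\kappa(\rho)+\min[\rho,1-\rho]&\text{if } b=e,\ 0<\rho<1,\\
\kappa(\rho)&\text{otherwise.}
\end{cases}
\]
If $b=e$, then $\kappa(\rho)=\kappa_1\rho$ on $[0,1]$, where $\kappa_1\ge2$. To the right of $1$, the slope of $\kappa$ is then at most $(\kappa_1-2)/3$. So in all cases $\bar\kappa$ is concave, nondecreasing and $O(1)$-Lipschitz.

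\section{Upper Bound}\label{sec:upper}
We first study a single slot, in which Alice sends $[I_k\ \ M]$ with $0\le k\le n_\A$. The payload $M$ is a $k\times L$ matrix, where $L=\ell-k\ge2$. In \S\ref{sec:compare} and \S\ref{sec:aux}, $\Omega$ is an arbitrary random variable, and $M$, $K$, $V$ are functions of it. Eve observes $Z=(G_\E,G_\E M)$, where $G_\E$ is a uniform $e\times k$ matrix independent of everything else.

\subsection{Comparing a Receiver with Eve}\label{sec:compare}
Consider a receiver who gets as many packets as Eve, but whose matrix may be correlated with $\Omega$. His advantage over Eve is controlled by the deficiency of that matrix.

\begin{lemma}\label{lem:compare}
Let $k\ge1$, and let $\hat G$ be a random $e\times k$ matrix. Put $\hat Y=(\hat G,\hat GM)$, $a=\iota(\hat G|\Omega)$ and
\[
\Delta(\hat G)\triangleq I(K;\hat Y|V)-I(K;Z|V).
\]
Then
\begin{align}
\Delta(\hat G)&\le(L+1)\Ex a+o(1),\label{eq:c1}\\
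\Delta(\hat G)&\le L/2+\Ex a+O(\Pr[a>1-\epsilon])+o(1).\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Replace one entry $g$ of $\hat G$ by a fresh uniform symbol $x$, and call the results $\hat G'$ and $\hat Y'$. Let $\hat G^-$ denote the other entries, and put $\alpha=\Ex\iota(g|\Omega,\hat G^-)$. Then $\Ex\iota(\hat G'|\Omega)=\Ex a-\alpha$.

Let $U$ be either $V$ or $(K,V)$. Let $\Gamma$ consist of $U$, $\hat G^-$ and the rows of $\hat GM$ that do not involve $g$. The remaining parts of $\hat Y$ and $\hat Y'$ are
\[
P=(g,A+gB),\qquad P'=(x,A+xB),
\]
where $A,B\in\F^L$ are functions of $(M,\hat G^-)$. Both points lie on the line $\Lambda=\{(z,A+zB):z\in\F\}$ in $\F^{L+1}$. Since $(\Lambda,\Gamma)$ is a function of $(\Omega,\hat G^-)$, we have $H(P|\Lambda,\Gamma)\ge1-\alpha$ and $H(P'|\Lambda,\Gamma)=1$. Applying Lemma~\ref{lem:line} in both directions gives
\begin{equation}\label{eq:two}
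-o(1)\le H(\hat Y'|U)-H(\hat Y|U)\le(L+1)\alpha+o(1).
\end{equation}
Use the left inequality with $U=V$ and the right one with $U=(K,V)$. This yields $\Delta(\hat G)\le\Delta(\hat G')+(L+1)\alpha+o(1)$. After all $ek$ entries have been replaced in turn, both $\Delta$ and the deficiency are zero. The successive values of $\alpha$ therefore sum to $\Ex a$, which proves \eqref{eq:c1}.

For \eqref{eq:c2}, adjoin independent uniform invertible matrices $R,C$ to both $\Omega$ and $V$. Replace $(\hat G,M,G_\E)$ by $(R\hat GC,C^{-1}M,G_\E C)$. This changes neither $\Delta$ nor $a$. Now take $g$ to be the top left entry. By Lemma~\ref{lem:corner}, \eqref{eq:c1} and $a\le ek$,
\[
\Delta(\hat G')\le O(\Pr[a>1])+o(1).
\]

It remains to improve the right side of \eqref{eq:two}. Let $P''$ be a conditionally independent copy of $P$ given $(\Lambda,\Gamma)$. By Lemma~\ref{lem:basic}(a) and the chain rule, $\iota(g|\Lambda,\Gamma)\lesssim a$. Hence
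\[
\pi\triangleq\Pr[P''=P]=\Ex q^{\iota(g|\Lambda,\Gamma)-1}\le\Pr[a>1-\epsilon]+o(1).
\]
Two distinct points determine $\Lambda$, which takes at most $q^{2L}$ values. Thus
\[
2I(\Lambda;P|\Gamma)\ge I(\Lambda;P,P''|\Gamma)\ge H(\Lambda|\Gamma)-2L\pi ,
\]
and so $H(P|\Gamma)\ge\frac12H(\Lambda|\Gamma)-L\pi+1-\alpha$. On the other hand,
\[
H(P'|\Gamma)\le1+\min[L,H(\Lambda|\Gamma)]\le1+\tfrac L2+\tfrac12H(\Lambda|\Gamma).
\]
The right side of \eqref{eq:two} can therefore be replaced by $L/2+\alpha+L\pi$. Since $\alpha\le\Ex a$, we obtain \eqref{eq:c2}.
\end{proof}

\subsection{An Auxiliary Receiver for One Slot}\label{sec:aux}
Let $G$ be Bob's $b\times k$ matrix, with an arbitrary joint law with $\Omega$, and put $\iota=\iota(G|\Omega)$. Draw uniform invertible matrices $R$ and $C$, independently of everything else. Let $G_{u,v}$ be $RGC$ with its first $u$ rows and first $v$ columns deleted, and put
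\[
f(u,v)\triangleq\iota(G_{u,v}|\Omega,R,C).
\]
Thus $f(0,0)=\iota$ and $f(b,v)=0$. We show that any deficiency surviving these deletions forces the total deficiency to be about the area of a $(u+1)\times(v+1)$ rectangle.

\begin{lemma}\label{lem:rect}
Let $u<b$ and $v<k$. On the event $f(u,v)>\epsilon$,
\[
\iota\gtrsim(u+1)(v+1)-1+\min[f(u,v),1].
\]
\end{lemma}

\begin{proof}
Let $u'\le u$ and $v'\le v$. Let $f^\circ(u',v')$ be the deficiency, given $(\Omega,R,C)$, of $G_{u',v'}$ with its top left entry deleted. We may generate $R$ and $C$ as
\[
R=\mathrm{diag}(I_{u'},R_1)\,R_0,\qquad C=C_0\,\mathrm{diag}(I_{v'},C_1),
\]
with four independent uniform invertible factors. Lemma~\ref{lem:corner}, applied to $R_1,C_1$ and conditioned on $(\Omega,R_0,C_0)$, gives
\begin{equation}\label{eq:peel}
f^\circ(u',v')\lesssim\big(f(u',v')-1\big)^+ .
\end{equation}

Expand $\iota$ by the chain rule over the entries of $RGC$, from the bottom row upwards and from right to left within each row. Every term is $\gtrsim0$. The entry in position $(u'+1,v'+1)$ comes after all other entries of $G_{u',v'}$. By Lemma~\ref{lem:basic}(a), its term is $\gtrsim f(u',v')-f^\circ(u',v')$. With \eqref{eq:peel} we get
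\[
\iota\gtrsim\sum_{u'=0}^{u}\sum_{v'=0}^{v}\min[f(u',v'),1].
\]
If $(u',v')\ne(u,v)$, the deleted entry is not in $G_{u,v}$. Hence $f(u,v)\lesssim f^\circ(u',v')\lesssim(f(u',v')-1)^+$. The event that $f(u,v)>\epsilon$ and $f(u',v')\le1$ thus has probability $o(1)$, and the lemma follows.
\end{proof}

Call an integer $j$ a \emph{regular type} if
\[
(b-e)^+\le j\le\min[b,\,k-e-1].
\]
For such $j$ put $v_j=j+e-b$ and $f_j=f(j,v_j)$, so that $\rho_j=jv_j$. We take $j$ random combinations away from Bob and give him $v_j$ new ones, which leaves him with $e$. Precisely, with a fresh uniform $(b-j)\times v_j$ matrix $\Theta_j$, let
\[
\hat G_j\triangleq\begin{bmatrix}I_{v_j}&0\\ \Theta_j&G_{j,v_j}\end{bmatrix}C^{-1}.
\]
The row span of $\hat G_j$ contains the last $b-j$ rows of $RG$.

The tuple $(R,C,\Theta_j,G_{j,v_j})$ has deficiency $f_j$ given $\Omega$. If this tuple were uniform, $\hat G_j$ would be uniform among the matrices whose first $v_j$ rows are linearly independent. These form more than a quarter of all $e\times k$ matrices. So Lemma~\ref{lem:basic}(c) gives
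\begin{equation}\label{eq:hat}
\iota(\hat G_j|\Omega)\lesssim f_j .
\end{equation}

\begin{definition}\label{def:aux}
Let $J$ be the least regular type $j$ with $f_j\le1-2\epsilon$, and put $\hat Y=(J,\hat G_J,\hat G_JM)$ and $s(J)=J$. If there is no such type, put $J=*$, $\hat Y=(*,M)$ and $s(*)=0$.
\end{definition}

\begin{proposition}\label{prop:slot}
The receiver of Definition~\ref{def:aux} satisfies
\begin{multline}\label{eq:slot}
L\,\Ex s(J)+I(K;\hat Y|V)-I(K;Z|V)\\
\le\bar\kappa(\Ex\iota)+O(\epsilon)+o(1).
\end{multline}
\end{proposition}

\begin{proof}
Define the random variable
\[
\gamma=\begin{cases}
JL+f_J+L\min[f_J,\frac12]&\text{if }J\ne*,\\
(k-e)^+L&\text{if }J=*.
\end{cases}
\]
We first show that the left side of \eqref{eq:slot} is at most $\Ex\gamma+o(1)$. Let $J'$ record $J$ and, if $J\ne*$, whether $f_J\le\frac12$. Conditioning on $J'$ changes each mutual information by at most $H(J')=o(1)$, and it leaves $G_\E$ uniform and independent.

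Given $J=*$, the difference of the two informations is at most $H(M|Z,J=*)$. This is at most $L\,\Ex(k-\operatorname{rank}G_\E)=(k-e)^+L+o(1)$. Given a value of $J'$ with $J=j$ regular, apply Lemma~\ref{lem:compare} to $\hat G_j$ under the conditional law. Use \eqref{eq:c1} if $f_j\le\frac12$ and \eqref{eq:c2} otherwise. The deficiency in that lemma is now $a=\iota(\hat G_j|\Omega,J')$, and $a\lesssim f_j$ by \eqref{eq:hat} and Lemma~\ref{lem:basic}(b). In particular $\Pr[J=j,\ a>1-\epsilon]=o(1)$. Averaging over $J'$ gives the bound $\Ex\gamma+o(1)$.

Since $\bar\kappa$ is concave and Lipschitz, and $\Ex\iota^+=\Ex\iota+o(1)$, it now suffices to prove
\begin{equation}\label{eq:point}
\gamma\lesssim\bar\kappa(\iota^+)+O(\epsilon).
\end{equation}
We work on the event that $J$ has a given value. Put $j=J$ if $J\ne*$, and $j=(k-e)^+$ otherwise. If $b$ is a regular type, then $f_b=0$ and $J\ne*$. Thus in both cases $j\le\min[b,n_\A-e]$ and $jL\le\kappa_j$.

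\emph{Case 1: $J=*$ or $f_j\le\epsilon$.} Here $\gamma\le\kappa_j+O(\epsilon)$. If $j\le(b-e)^+$, then $\rho_j=0$. Otherwise $j-1$ is a regular type with $f_{j-1}>1-2\epsilon$, and Lemma~\ref{lem:rect} gives $\iota\gtrsim\rho_j-2\epsilon$. Either way \eqref{eq:point} holds.

\emph{Case 2: $J\ne*$ and $f\triangleq f_j>\epsilon$.} Now $j+1\le\min[b,k-e]$, so $(j+1)L\le\kappa_{j+1}$. Also $f<1$, and Lemma~\ref{lem:rect} gives
\[
\iota\gtrsim\rho_{j+1}-1+f .
\]
Let $\delta=\rho_{j+1}-\rho_j=j+v_j+1$. If $\delta\ge2$, concavity and $L\ge2$ give
\begin{align*}
\kappa(\rho_{j+1}-1+f)&\ge jL+L\Big(1-\frac{1-f}{\delta}\Big)\\
&\ge jL+\frac{L(1+f)}2\ \ge\ \gamma .
\end{align*}
If $\delta=1$, then $j=0$, $b=e$ and $\iota\gtrsim f$. Since $2\le L\le\kappa_1$,
\[
\gamma\le f+\kappa_1\min[f,\tfrac12]\le\kappa_1f+\min[f,1-f]=\bar\kappa(f).
\]
This proves \eqref{eq:point}.
\end{proof}

\subsection{Upper Bound for Interactive Protocols}\label{sec:protocols}
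Fix any protocol. Write $X_\A[t]=A_tX_t$, where $X_t$ is in reduced row echelon form with $k_t$ rows, all nonzero, and $A_t$ has full column rank. Let Alice announce the pivot columns of $X_t$, and count this as part of $T_\A$. Eve's uncertainty about $K$ drops by at most $N\ell\log2=N\,o(1)$.

Up to a public permutation of columns, $X_t=[I\ \ M_t]$, where $M_t$ has $L_t=\ell-k_t$ columns. The observations of Bob and Eve become
\[
Y_t=(G_t,G_tM_t),\qquad Z_t=(G_{\E,t},G_{\E,t}M_t),
\]
with $G_t=F_\B[t]A_t$ and $G_{\E,t}=F_\E[t]A_t$. Given the private randomness and the past, these two matrices are independent and uniform. We may therefore take them to be the first $k_t$ columns of $F_\B[t]$ and $F_\E[t]$, without changing the law of the protocol.

Let $\Xi_t$ hold independent copies of the matrices $R,C,\Theta_j$ of \S\ref{sec:aux}, for slot $t$ and every possible $k$. They are used only in the analysis. Put
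\[
\Omega_t\triangleq(W_\A,\,T,\,F_\B^{t-1},\,\Xi^{t-1}),\qquad \iota_t\triangleq\iota(G_t|\Omega_t).
\]
Here $T$ is the \emph{whole} transcript, so $\Omega_t$ determines $K$ and all the payloads. The total deficiency is bounded by the feedback:
\begin{align}
\sum_t\Ex\iota_t&\le\sum_tI(F_\B[t];\Omega_t)\nonumber\\
&=\sum_tI(F_\B[t];T_\B|W_\A,F_\B^{t-1})\nonumber\\
&=I(F_\B^N;T_\B|W_\A)\le N\rho .\label{eq:budget}
\end{align}

For each $t$, conditionally on $k_t$, apply Definition~\ref{def:aux} to $(G_t,\Omega_t)$ to obtain $J_t$ and $\hat Y_t$. Note that $\hat Y^{t-1}$ is a function of $\Omega_t$. The next lemma bounds what Alice and Bob share beyond the view of this receiver.

\begin{lemma}\label{lem:balance}
We have
\[
I(W_\A;W_\B,Y^N|T,\hat Y^N)\le\sum_t\Ex[s(J_t)L_t]+H(J^N).
\]
\end{lemma}

\begin{proof}
Fix a sequence of types $j^N$. We define a modified run of the protocol, with law $Q$, in which slot $t$ is forced to have type $j_t$. A type that is not regular for $k_t$ is read as $*$. Let $R_t$ be the matrix $R$ of slot $t$. Replace the first $s(j_t)$ rows of $R_tG_tM_t$ by fresh uniform rows. Bob receives $G_t$ and $R_t^{-1}$ times the result. All other rules are unchanged.

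The rows that were not replaced are linear combinations of the payload rows in $\hat Y_t$, with coefficients determined by $(G_t,\Xi_t)$. So under $Q$, Bob's observation is obtained from $\hat Y_t$ through a channel that does not depend on $M_t$ or on the past, except through $k_t$. The law of $(W_\A,W_\B,Y^N,\hat Y^N,T)$ is therefore the product of
\begin{align*}
&P(w_\A)\,\mathbf 1\{\text{Alice's messages agree}\}\prod_tQ(\hat y_t|k_t,m_t),\\
&P(w_\B)\,\mathbf 1\{\text{Bob's messages agree}\}\prod_tQ(y_t|k_t,\hat y_t),
\end{align*}
where agreement is with the given transcript. For a fixed transcript and fixed $\hat y^N$, the first factor depends only on $w_\A$ and the second only on $(w_\B,y^N)$. Hence $W_\A$ and $(W_\B,Y^N)$ are independent given $(T,\hat Y^N)$ under $Q$. Under any other law $P'$, their conditional mutual information is then at most $D(P'\|Q)$.

Take $P'$ to be the true law conditioned on $J^N=j^N$. A true outcome of $(W_\A,W_\B,F_\B^N,\Xi^N,Y^N,T)$ occurs under $Q$ exactly when the same randomness is drawn and every fresh row equals the row it replaces. The ratio of its true probability to its $Q$-probability is thus $q^{\sum_ts(j_t)L_t}$. Therefore
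\[
D(P'\|Q)\le\Ex\Big[\sum_ts(J_t)L_t\,\Big|\,J^N=j^N\Big]-\log P(j^N).
\]
Since $\hat Y^N$ includes $J^N$, averaging over $j^N$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume}. As $q\to\infty$, uniformly in $\rho\ge0$,
\[
C_s(\rho)\le\bar\kappa(\rho)+o(1).
\]
\end{theorem}

\begin{proof}
Put $V_t=(T,\hat Y^{t-1},Z_{t+1}^N)$. Replacing $Z_t$ by $\hat Y_t$ one slot at a time gives
\begin{multline}\label{eq:tele}
H(K|T,Z^N)=H(K|T,\hat Y^N)\\
+\sum_t\big[I(K;\hat Y_t|V_t)-I(K;Z_t|V_t)\big].
\end{multline}
The key $K$ is a function of $(W_\A,T)$, and $K'$ is a function of $(W_\B,Y^N,T)$. Hence
\[
H(K|T,\hat Y^N)\le I(W_\A;W_\B,Y^N|T,\hat Y^N)+H(K|K').
\]
We bound this by Lemma~\ref{lem:balance}, where $H(J^N)\le N\log(b+2)=N\,o(1)$.

Adjoining Eve's matrices from slots $t+1,\dots,N$ to $\Omega_t$ changes no deficiency, and it makes $V_t$ a function of $\Omega_t$. Her matrix in slot $t$ is independent of all these variables. So Proposition~\ref{prop:slot} applies to each slot, conditionally on $k_t$. By \eqref{eq:budget} and the concavity and monotonicity of $\bar\kappa$,
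\begin{equation}\label{eq:final}
H(K|T,Z^N)\le N\big[\bar\kappa(\rho)+O(\epsilon)+o(1)\big]+H(K|K').
\end{equation}
Divide by $N$ and let $N\to\infty$. The last term vanishes by Fano's inequality. The theorem follows because $\epsilon$ is arbitrary.
\end{proof}

\begin{remark}
The theorem also constrains the multi-terminal model of \cite{JF}. The channels are independent, so Alice can simulate all receivers but one. Hence a group key obeys Theorem~\ref{thm:upper} for each receiver separately, with that receiver's own feedback rate, however much the others talk.
\end{remark}

\section{Asymptotic Achievability Scheme}\label{sec:ach}
We modify the two-terminal scheme of \cite{JF} so that Bob describes only the combinations that will form the key. Fix $1\le j\le\min[b,n_\A-e]$ and put $k=e+j$. In each slot Alice sends $[I_k\ \ M]$, padded with zero rows, where $M$ is uniform. Bob observes $Y=(G,GM)$ and Eve observes $Z=(G_\E,G_\E M)$.

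If $k\le b$, Bob recovers $M$ with probability $1-O(q^{-1})$. He sends nothing, and we put $U=[I_j\ \ 0]$ and let $D$ be empty.

If $k>b$, the first $b$ columns of $G$ are linearly independent with probability $1-O(q^{-1})$. Bob then row-reduces $G$. The first $j$ rows of the result have the form
\[
U=\big[\,I_j\quad 0_{j\times(b-j)}\quad D\,\big],\qquad D\in\F^{j\times(k-b)},
\]
and he feeds back $D$. If the columns are dependent, he sends $D=0$, and $U$ is defined by the same formula.

In both cases the feedback is $\rho_j$ symbols, and Alice can compute $S=UM$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}. Unless $n_\B=n_\E$ and $0<\rho<1$,
\[
\lim_{q\to\infty}C_s(\rho)=\kappa(\rho).
\]
In the excluded range,
\[
\kappa(\rho)-o(1)\le C_s(\rho)\le\kappa(\rho)+\min[\rho,1-\rho]+o(1).
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. In the scheme above, Bob can compute $S$ except on an event of probability $O(q^{-1})$ that he recognizes. Thus $H(S|Y)=o(1)$.

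The matrix $U$ has rank $j$ and is independent of $(G_\E,M)$. With probability $1-O(q^{-1})$, the rows of $U$ and $G_\E$ together form a basis of $\F^k$. In that case $S$ is uniform given $(Z,D)$. Hence $H(S|Z,D)=\kappa_j-o(1)$.

The slots are i.i.d. Reconciliation and privacy amplification therefore give any key rate below $H(S|Z,D)-H(S|Y)$, with strong secrecy and with messages from Alice only \cite{AC,Ma,MW}. So $C_s(\rho_j)\ge\kappa_j-o(1)$, and time-sharing gives \eqref{eq:kappa}.
\end{proof}

\begin{remark}
Since $\bar\kappa$ is Lipschitz, a feedback of $o(\log_2q)$ bits per slot does not raise the limiting key rate above $\kappa(0)$. This covers acknowledgments and rank reports. We do not know whether time-sharing is optimal in the excluded range.
\end{remark}

\subsection{Special Case: Feedback Needed for Full Capacity}
Put $n=\min[n_\A,b+e]$ and suppose that $\ell\ge2n-e$. For $(b-e)^+\le j<n-e$, the slopes
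\[
\frac{\kappa_{j+1}-\kappa_j}{\rho_{j+1}-\rho_j}=\frac{\ell-e-2j-1}{2j+1+e-b}
\]
are positive and decreasing. So $\kappa$ is the polygon through the points $(\rho_j,\kappa_j)$ with $(b-e)^+\le j\le n-e$, followed by a constant. Its two ends are the two capacities found in \cite{JF}. Moreover, $\bar\kappa$ is strictly increasing up to $\rho_{n-e}=(n-e)(n-b)$, which gives the following.

\begin{corollary}
Assume \eqref{eq:assume} and $\ell\ge2n-n_\E$. As $q\to\infty$, $C_s(\rho)$ tends to the unlimited-feedback capacity $(n-n_\E)(\ell-n)$ if and only if
\[
\rho\ge(n-n_\B)(n-n_\E).
\]
\end{corollary}

\begin{example}
Let $n_\A=60$, $n_\B=n_\E=45$ and $\ell=1000$. Some corners of the limiting tradeoff, in symbols per slot, are
\[
\begin{array}{c|ccccc}
\text{feedback}&0&1&25&100&225\\ \hline
\text{key}&0&954&4750&9450&14100
\end{array}
\]
Publishing Bob's transfer matrix takes $2700$ symbols per slot. For the same key rate, $225$ are necessary and sufficient.
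\end{example}

\subsection{Special Case: Private Feedback}
Suppose now that Eve hears $T_\A$ but not $T_\B$, and let $C_s^{\mathrm{priv}}(\rho)$ be the resulting key capacity.

\begin{theorem}
Assume \eqref{eq:assume}. For every $\rho\ge0$,
\[
\lim_{q\to\infty}C_s^{\mathrm{priv}}(\rho)=\kappa(\rho)+\rho .
\]
\end{theorem}

\begin{proof}
For achievability, distill the key from $(D,S)$ instead of $S$. Since $D$ is independent of $Z$, we have $H(D,S|Z)=\rho_j+\kappa_j-o(1)$. Time-share as in \eqref{eq:kappa}, and let Bob fill any unused feedback with fresh key symbols.

For the converse, the derivation of \eqref{eq:final} did not use secrecy, and $H(K|T_\A,Z^N)\le H(K|T,Z^N)+N\rho$. This gives the bound $\bar\kappa(\rho)+\rho$. It remains to treat $b=e$ and $0<\rho<1$, where $\kappa(\rho)+\rho=(\ell-e)\rho$.

Use \eqref{eq:tele} with $T_\A$ in place of $T$ and $Y_t$ in place of $\hat Y_t$, keeping $\Omega_t$ as before. Condition on $k_t$. If $k_t>e$, then $L_t+1\le\ell-e$, and \eqref{eq:c1} bounds the $t$th summand by $(\ell-e)\Ex\iota_t+o(1)$. If $k_t\le e$, the summand is at most
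\[
I(K;G_t|M_t,V_t)+H(M_t|Z_t)\le\Ex\iota_t+o(1).
\]
By \eqref{eq:budget}, the sum is at most $(\ell-e)I(F_\B^N;T_\B|W_\A)+N\,o(1)$.

Next, $K'$ is a function of $(W_\B,Y^N,T_\A)$, and $(K,T_\A,Y^N)$ is a function of $(W_\A,F_\B^N,T_\B)$. Therefore
\begin{align*}
H(K|T_\A,Y^N)-H(K|K')&\le I(W_\A,F_\B^N,T_\B;W_\B)\\
&\le H(T_\B|W_\A,F_\B^N).
\end{align*}
Since $I(F_\B^N;T_\B|W_\A)+H(T_\B|W_\A,F_\B^N)\le N\rho$, we conclude that
\[
H(K|T_\A,Z^N)\le N\big[(\ell-e)\rho+o(1)\big]+H(K|K').
\]
Fano's inequality completes the proof.
\end{proof}

\end{document}
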